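# Linear-Size Training Sets for Single Hidden Layer ReLU Networks Based on Data-Weighted Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many training samples are needed to reproduce the objective of a single hidden layer ReLU network under the data-weighted regularizer of Tschernutter, Kraus and Feuerriegel. We prove that every dataset with $n$ covariates has a weighted subset of $O(n\varepsilon^{-2}\log(1/\varepsilon))$ samples that preserves the objective up to the relative error $\varepsilon(1+\|\alpha\|^2/\gamma)$. Here, $\alpha$ denotes the output weights and $\gamma$ the regularization parameter. One subset serves all widths, all parameters, and all $\gamma$. Its size is optimal up to the factor $\log(1/\varepsilon)$, whereas ordinary weight decay admits no compression in the worst case. The result rests on a ReLU analogue of the Batson–Spielman–Srivastava sparsification theorem, with no logarithm of the dimension.

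## 1 Introduction

Single hidden layer feedforward networks (SLFNs) are simple enough to be trained by solving convex subproblems. The price is that these subproblems grow with the dataset. For instance, the algorithm DCON of Tschernutter et al. (2024) solves quadratic programs with two variables per sample, which confines it to mid-sized data.

DCON fits an SLFN with $N$ hidden units and activation $\sigma=\max(\cdot,0)$ to samples $(x_j,y_j)\in\mathbb R^n\times\mathbb R$, $j=1,\dots,m$. With $\theta=(\alpha,W,b)$ and $f_\theta(x)=\sum_l\alpha_l\sigma(\langle w_l,x\rangle+b_l)$, it minimizes

$$
\mathrm{RegLoss}_\gamma(\theta)=\frac1m\sum_{j=1}^m\Big[(y_j-f_\theta(x_j))^2+\gamma\sum_{l=1}^N(\langle w_l,x_j\rangle+b_l)^2\Big]+\frac\gamma m\|\alpha\|^2 . \tag{PNN}
$$

The penalty acts on pre-activations rather than on weights. It was chosen because it yields a convenient difference-of-convex structure.

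In this paper, we ask whether this choice also changes how much of the data the objective needs. Our contributions are as follows.

1. We prove that the products $\sigma(\langle u,\cdot\rangle)\,\sigma(\langle v,\cdot\rangle)$, summed over any finite subset of $\mathbb R^d$, have a sparsifier with $O(d\varepsilon^{-2}\log(1/\varepsilon))$ terms (Theorem 1).
2. We deduce that (PNN) can be compressed to $O(n\varepsilon^{-2}\log(1/\varepsilon))$ samples, for all widths at once and without assumptions on the data (Theorem 2).
3. We show that $\Omega(n\varepsilon^{-2})$ samples can be necessary, and that all $m$ samples can be necessary under weight decay (Proposition 2).

The upper bounds are existence results. We do not obtain a polynomial-time construction.

Section 2 reviews earlier work, and Section 3 formalizes the problem. Section 4 gives the compression algorithm, Section 5 analyzes it, and Section 6 concludes.

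## 2 Background

Earlier work can be divided into (i) sampling methods and (ii) linear-size constructions.

***Sampling methods:*** Sampling $O(d\varepsilon^{-2}\log d)$ rows preserves a quadratic form on $\mathbb R^d$ (see Rudelson, 1999). One-sided losses are harder. They admit no small subsets in general, so positive results depend on an imbalance parameter of the data (Munteanu et al., 2018; Mai et al., 2021). Even on simple Eulerian digraphs with $d$ vertices, a relative approximation of the squared ReLU energy can require about $d^{3/2}$ arcs (Yoshida, 2026).

Closest to our setting are Gajjar et al. (2023; 2024). They fit one neuron with a Lipschitz activation and allow an error proportional to the squared norm of its pre-activations. The later work needs $d\,\mathrm{polylog}(d)$ samples at fixed accuracy. Jambulapati et al. (2023; 2024) obtain near-linear sizes for sums of norms and generalized linear models. Independent sampling cannot avoid a factor $\log d$, because of the coupon collector effect.

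***Linear-size constructions:*** Batson et al. (2012) showed that $O(d\varepsilon^{-2})$ weighted rows suffice for quadratic forms. Reis and Rothvoss (2020) recovered this by repeated partial coloring, and we follow their outer iteration. They recently reached the same size for sums of absolute values (Reis and Rothvoss, 2026). Products of two ReLUs are neither quadratic forms nor convex, so these theorems do not cover them.

Our proof borrows several ideas. Partial colorings from a random linear objective appear in Eldan and Singh (2018), and discrepancy bounds from short messages in Hopkins et al. (2022). Our messages combine precision sampling (Andoni et al., 2011) with hashing (Charikar et al., 2002). Lemma 1 is a discrete form of the interpolation method of van Handel (2018). The new step is a hierarchy of hashes whose cost does not depend on the number of scales in the data.

In sum, to our knowledge, ours is the first bound for squared ReLU losses that (i) is linear in the dimension, (ii) holds for arbitrary data, and (iii) is uniform in the width.

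## 3 Compression Problem

### 3.1 Problem Statement

For weights $\omega\in[0,\infty)^m$, let $\mathrm{RegLoss}^\omega_\gamma$ denote (PNN) with the $j$-th bracket multiplied by $\omega_j$. The *size* of $\omega$ is its number of nonzero entries. Throughout, $C$ denotes absolute constants whose value may change.

**Definition 1 (Compression).** We call $\omega$ an *$\varepsilon$-compression* of the dataset if, for all $N$, $\theta$, and $\gamma>0$,

$$
\big|\mathrm{RegLoss}^\omega_\gamma(\theta)-\mathrm{RegLoss}_\gamma(\theta)\big|\le\varepsilon\Big(1+\frac{\|\alpha\|^2}{\gamma}\Big)\mathrm{RegLoss}_\gamma(\theta). \tag{1}
$$

**Definition 2 (ReLU sparsifier).** Let $\xi_1,\dots,\xi_m\in\mathbb R^d$ and $Q(u)=\sum_j\langle u,\xi_j\rangle^2$. We call $\omega$ a *ReLU $\varepsilon$-sparsifier* if, for all $u,v\in\mathbb R^d$,

$$
\Big|\sum_j(\omega_j-1)\,\sigma(\langle u,\xi_j\rangle)\,\sigma(\langle v,\xi_j\rangle)\Big|\le\varepsilon\sqrt{Q(u)Q(v)} . \tag{2}
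$$

Pairs of neurons control networks of every width.

**Proposition 1 (Reduction to two neurons).** A ReLU $(\varepsilon/13)$-sparsifier of the vectors $\xi_j=(x_j,1,y_j)\in\mathbb R^{n+2}$ is an $\varepsilon$-compression.

*Proof.* See Appendix A.1. □

### 3.2 Necessary Sample Sizes

The following limits adapt standard examples from spectral sparsification and from Munteanu et al. (2018).

**Proposition 2 (Lower bounds).** Let $0<\varepsilon\le1/8$.

(a) For $n\ge\varepsilon^{-2}$, there is a dataset all of whose $\varepsilon$-compressions have size at least $n/(512\varepsilon^2)$.

(b) Suppose that the penalty is replaced by $\gamma\|\theta\|^2$, or that the factor $1+\|\alpha\|^2/\gamma$ is deleted from (1). Then, for every $m\ge3$, there is a dataset with $n=3$ on which (1) requires all $m$ samples.

*Proof.* See Appendix A.2. □

## 4 Compression Algorithm

The algorithm removes a constant fraction of the samples in each round by solving a convex subproblem.

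### 4.1 Derivation of the Subproblem

A change of coordinates in each round will ensure the following.

**Assumption 1 (Normalization).** We have $m\ge2d$, $\frac1m\sum_j\xi_j\xi_j^T\preceq I$, and $\|\xi_j\|^2\le d$ for all $j$.

We encode two neurons as $g=u+\mathrm iv\in\mathbb C^d$ and write

$$
g[j]=\langle u,\xi_j\rangle+\mathrm i\langle v,\xi_j\rangle,\qquad \varphi(\zeta)=\sigma(\operatorname{Re}\zeta)\,\sigma(\operatorname{Im}\zeta).
$$

With $\operatorname{avg}_j=\frac1m\sum_j$, Assumption 1 gives $\operatorname{avg}_j|g[j]|^2\le\|g\|^2$.

Let $\mathcal F\subset\mathbb R^m$ consist of the finite sums $f_j=\sum_l\pm\varphi(g_l[j])$ with $\sum_l\|g_l\|^2\le1$. Let $\mathcal F_+$ be the subset with only plus signs. By homogeneity, $\mathcal F$ is the symmetric convex hull of $\{\varphi(g[\cdot]):\|g\|\le1\}$, so it is compact.

For $s\in\{\pm1\}^m$ and $\eta>0$, the **coloring subproblem** is

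$$
\max_{c\in[-1,1]^m}\ \langle s,c\rangle\quad\text{s.t.}\quad \operatorname{avg}_j c_jf_j\le\eta\ \text{ for all }f\in\mathcal F . \tag{CP}
$$

Let $\operatorname{clip}$ be the projection onto $[-1,1]$, and set

$$
\mathrm{Fit}(s)=\sup_{f\in\mathcal F}\ \operatorname{avg}_j s_j\operatorname{clip}(f_j/\eta)\ \ge 0 .
$$

**Proposition 3 (Partial coloring).** If $\mathrm{Fit}(s)\le1/2$, every solution of (CP) has at least $m/4$ entries in $\{\pm1\}$.

*Proof.* See Appendix B. □

### 4.2 Pseudocode

Let $m_*=C_2\,d\varepsilon^{-2}\log(1/\varepsilon)$. The absolute constants $C_1$ and $C_2$ are fixed in the analysis.

**Algorithm 1.** Start with $\omega=(1,\dots,1)$. While $\omega$ has size $p>m_*$, repeat the following steps.

1. Whiten the $p$ vectors $\sqrt{\omega_j}\,\xi_j$ with $\omega_j>0$, so that their second moment matrix is the identity on their span.
2. Select the $p'=\lceil p/2\rceil$ shortest ones and divide them by $\sqrt2$.
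3. For these vectors, set $\eta=C_1\sqrt{d\log(p'/d)/p'}$. Solve (CP) with fresh uniform signs until the solution $c$ has at least $p'/4$ entries in $\{\pm1\}$.
4. Replace $c$ by $-c$ if needed, so that at least $p'/8$ entries equal $-1$. Set $\omega_j\leftarrow(1+c_j)\omega_j$ for the selected $j$.

### 4.3 Computational Complexity

Each round removes at least $1/16$ of the remaining samples, so there are $O(\log m)$ rounds. However, (CP) has infinitely many constraints, and we know of no efficient separation procedure.

Once $\omega$ is available, positive homogeneity allows DCON to run on the rows $\sqrt{\omega_j}(x_j,1)$ with targets $\sqrt{\omega_j}\,y_j$. Its quadratic programs then have $O(m_*)$ variables.

## 5 Error Analysis

By Proposition 3, we must show that $\mathcal F$ cannot fit random signs. We first list conditions that imply this (Section 5.1), then verify them (Section 5.2), and finally state the main results (Section 5.3).

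### 5.1 Sketching Conditions

Let Assumption 1 hold. Set $R=\lceil\log_2(m/d)\rceil$ and $\delta=2^{-R}$. Define

$$
\psi(\zeta)=\varphi(\zeta)\max\{0,\,1-|\log_2|\zeta|-4|\},\qquad\psi(0)=0 .
$$

This function is bounded and Lipschitz, vanishes for $|\zeta|\le8$, and satisfies

$$
\varphi(\zeta)=\sum_{k\in\mathbb Z}4^k\psi(2^{-k}\zeta). \tag{3}
$$

A *sketch* assigns to each $f\in\mathcal F_+$ a random message $\mu$ and a finite family of random corrections $U_b\in\mathbb C^d$. Messages come from a fixed countable set and have lengths $\ell(\mu)\ge0$.

A *decoder*, which does not depend on $f$, maps $\mu$ to a set $A(\mu)\subseteq\{1,\dots,m\}$. For each $j\in A(\mu)$, it also returns an index $b(j)$ and a number $D(j)\in\mathbb C$. The resulting estimate is

$$
F_j=\psi\big(D(j)+U_{b(j)}[j]\big)\ \text{ for }j\in A(\mu),\qquad F_j=0\ \text{ otherwise}.
$$

We require the following for all $f\in\mathcal F_+$.

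- **(H1)** *Short messages:* $\sum_\mu e^{-\ell(\mu)}\le e^{2\delta d}$ and $\mathbb E\,\ell(\mu)\le C\delta dR$.
- **(H2)** *Small corrections:* $\mathbb E\sum_b\|U_b\|^2\le C\delta R$.
- **(H3)** *Sparse and accurate output:* $\mathbb E|A(\mu)|\le C\delta m$ and $\operatorname{avg}_j|f_j-\delta^{-1}\mathbb EF_j|^{1/2}\le C\delta^{1/2}$.

**Proposition 4 (Random signs cannot be fitted).** Suppose (H1)–(H3) hold. If $\eta=C_1\sqrt{d\log(m/d)/m}$ with $C_1$ large enough, then $\mathbb E\,\mathrm{Fit}(s)\le1/4$ for uniform $s$.

*Proof.* See Appendix C.1. □

### 5.2 Proof of Sketching Conditions

#### 5.2.1 Preliminaries

We round each vector to integer combinations of the samples. For $\nu\in(\mathbb Z+\mathrm i\mathbb Z)^m$, let $|\nu|_1=\sum_j(|\operatorname{Re}\nu_j|+|\operatorname{Im}\nu_j|)$.

**Lemma 1 (Multiscale rounding).** For each $g\in\mathbb C^d$, there are $\nu^a\in(\mathbb Z+\mathrm i\mathbb Z)^m$, $a\in\mathbb Z$, such that the vectors $P_ag=\frac{2^a}{d}\sum_j\nu^a_j\xi_j$ satisfy

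1. $|(g-P_ag)[j]|\le2^{a+1}$ for all $a$ and $j$;
2. $\sum_a4^a|\nu^a|_1\le2d\|g\|^2$;
3. $\sum_a\|P_ag-P_{a-t}g\|^2\le4(t+1)\|g\|^2$ for all integers $t\ge0$.

*Proof.* See Appendix C.2. □

Fix $f=\sum_l\varphi(g_l[\cdot])\in\mathcal F_+$ and put $a_j=\sum_l|g_l[j]|^2$, so that $\operatorname{avg}_ja_j\le1$.

A *type* is a pair $(l,k)$, where $k$ runs through a finite set containing every integer with $\psi(2^{-k}g_l[j])\ne0$ for some $l,j$. To a type, we attach the vectors

$$
z=2^{-k}g_l,\qquad z_r=2^{-k}P_{k+r}g_l\quad(r\in\mathbb Z).
$$

Thus, $z_r$ is a sum of $N_r=|\nu^{k+r}|_1$ terms $\frac{2^r}{d}\,e\,\xi_j$ with $e\in\{\pm1,\pm\mathrm i\}$.

Write $\sum'$ for the sum over types with weights $4^k$. Equation (3) and a geometric series give

$$
{\sum}'\psi(z[j])=f_j,\qquad{\sum}'\mathbf 1\{|z[j]|>t\}\le2a_j/t^2\quad(t>0). \tag{4}
$$

For $r'\le r$, Lemma 1 gives

$$
|z[j]-z_r[j]|\le2^{r+1},\qquad{\sum}'N_r\le2d\,4^{-r},\qquad{\sum}'\|z_r-z_{r'}\|^2\le4(r-r'+1). \tag{5}
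$$

#### 5.2.2 Construction of the Sketch

Independently for each type, draw a Poisson number of *items* with mean $\delta4^k$. Give each item an independent uniform label in $[0,1)$. For $r\ge0$, set

$$
\tau_r=\delta\,16^{-r},\qquad B_r=\tau_{r+1}^{-18}.
$$

The *buckets of level $r$* are the $B_r$ dyadic intervals of length $1/B_r$. An item lies in the buckets that contain its label.

For each item, each $r\ge0$, and each term $\frac{2^r}{d}e\,\xi_j$ of its vector $z_r$, record the symbol $(r,b,j,e)$, where $b$ is the item's bucket of level $r$. The message $\mu$ is the multiset of these symbols, which is finite by (5). Its length is the sum of $\log(1/p_r)$ over its symbols, where

$$
p_r=\frac{\delta d\,2^{-r}}{8mB_r}.
$$

For each bucket $b$ of level $0$, the correction is

$$
U_b=\sum_{\text{items in }b}(z_{-R}-z_0)-\mathbb E\sum_{\text{items in }b}(z_{-R}-z_0).
$$

The message does not say which item produced a symbol, since this would cost a logarithm of the dimension. A symbol of level $r$ has length only $O(R+r)$, and the expected number of such symbols decays like $4^{-r}$.

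#### 5.2.3 Construction of the Decoder

Fix $j$. Since the buckets are nested, the message determines

$$
Y_r(b)=\sum_{\text{items in }b}(z_r-z_{r+1})[j]
$$

for every bucket $b$ of level $r$. Let $\bar Y_r$ be the lower median of these $B_r$ numbers, taken separately for real and imaginary parts.

Set $D_r=0$ at all levels above those that occur in $\mu$. Going down one level at a time, compute

$$
E_r(b)=Y_r(b)-\bar Y_r+\sum_{b'\subset b}D_{r+1}(b'),\qquad D_r(b)=E_r(b)\,\mathbf 1\{|E_r(b)|>\tau_r\},
$$

where $b'$ runs over buckets of level $r+1$. If exactly one bucket $b$ has $|D_0(b)|>4$, put $j$ in $A(\mu)$ and return $b(j)=b$ and $D(j)=D_0(b)$.

Thresholding at every level prevents the small entries of many scales from accumulating.

**Lemma 2 (Decoding).** There are events $\mathcal G_j$ with $\operatorname{avg}_j\mathbb P(\mathcal G_j^c)\le C\delta^2$ on which the following holds. For each $r\ge0$, there is a set $L_r$ of items in distinct buckets of level $r$ such that

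1. $L_r$ contains every item with $|z_r[j]|>2\tau_r$, and only items with $|z_r[j]|>\tau_r/2$;
2. each item of $L_r$ satisfies $|D_r(b)-z_r[j]|\le\tau_r/2$ at its bucket $b$, and $D_r$ vanishes on all other buckets.

*Proof.* See Appendix C.3. □

**Proposition 5 (Sketching conditions).** This sketch and decoder satisfy (H1)–(H3).

*Proof.* See Appendix C.4. □

### 5.3 Global Guarantees

Combining the above yields our main results. Neither requires Assumption 1.

**Theorem 1 (Linear-size ReLU sparsifiers).** For all $\xi_1,\dots,\xi_m\in\mathbb R^d$ and $0<\varepsilon\le1/2$, Algorithm 1 terminates almost surely. It returns a ReLU $\varepsilon$-sparsifier of size at most $Cd\varepsilon^{-2}\log(1/\varepsilon)$.

*Proof.* See Appendix C.5. □

**Theorem 2 (Linear-size training sets).** For $0<\varepsilon\le1/2$, every dataset with $n$ covariates has an $\varepsilon$-compression of size at most $Cn\varepsilon^{-2}\log(1/\varepsilon)$.

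*Proof.* Apply Theorem 1 and Proposition 1. □

Good solutions of the compressed problem are therefore good solutions of (PNN).

**Proposition 6 (Transfer of solutions).** Let $\Gamma=1+2\|y\|^2/\gamma^2$ and $0<\varepsilon\le1/2$, and let $\omega$ be an $(\varepsilon/\Gamma)$-compression. Fix any width and any $\kappa\ge1$. If

$$
\mathrm{RegLoss}^\omega_\gamma(\hat\theta)\le\min\big\{\mathrm{RegLoss}^\omega_\gamma(0),\ \kappa\inf\mathrm{RegLoss}^\omega_\gamma\big\},
$$

then $\mathrm{RegLoss}_\gamma(\hat\theta)\le\kappa\frac{1+\varepsilon}{1-\varepsilon}\inf\mathrm{RegLoss}_\gamma$.

*Proof.* See Appendix C.6. □

For bounded targets and $\gamma$ proportional to $\sqrt m$, the required size is linear in $n$ and independent of $m$ and $N$. For much smaller $\gamma$, the bound may exceed $m$. By Proposition 2(b), some deterioration as $\gamma\to0$ is unavoidable.

## 6 Conclusions and Future Work

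The data-weighted regularizer makes the training objective of an SLFN compressible, which weight decay does not. At fixed accuracy in (1), the number of samples needed is of the same order as for linear regression, whatever the width.

Two questions remain open. The first is whether the factor $\log(1/\varepsilon)$ can be removed. It enters through both (H1) and (H2). The second is whether weights of linear size can be found in polynomial time.

## Appendix A: Compression Problem

### A.1 Proof of Proposition 1

Put $\varepsilon'=\varepsilon/13$ and $u_l=(w_l,b_l,0)$. Define

$$
S=\sum_lQ(u_l),\qquad V=\sum_l|\alpha_l|\sqrt{Q(u_l)},\qquad \rho^2=\sum_j(y_j-f_\theta(x_j))^2 .
$$

Then $V^2\le\|\alpha\|^2S$ and $\|y\|\le\rho+V$.

Since $y_j=\sigma(y_j)-\sigma(-y_j)$, the residual is a linear combination of ReLUs of linear forms in $\xi_j$. Expand its square and apply (2) to each product. The sum of squared residuals changes by at most

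$$
\varepsilon'(2\|y\|+V)^2\le\varepsilon'(2\rho+3V)^2\le13\varepsilon'(\rho^2+\|\alpha\|^2S).
$$

Since $t^2=\sigma(t)^2+\sigma(-t)^2$, the term $\gamma S$ changes by at most $2\varepsilon'\gamma S$. The total change is at most $\varepsilon(1+\|\alpha\|^2/\gamma)(\rho^2+\gamma S)$. Dividing by $m$ gives (1). □

### A.2 Proof of Proposition 2

(a) Let $k=\lceil1/(16\varepsilon^2)\rceil-1$, so that $1/(32\varepsilon^2)\le k<1/(16\varepsilon^2)$ and $k\ge3$. Form $\lfloor n/k\rfloor$ disjoint groups of $k$ coordinates. For each pair $\{p,q\}$ within a group, take the sample $x=e_p+e_q$, $y=0$.

Fix a group and let $\Delta=\sum_{p<q}(\omega_{pq}-1)(e_p+e_q)(e_p+e_q)^T$. Apply (1) with $N=1$, $\alpha=b=0$, and $w$ supported on the group. This gives

$$
|w^T\Delta w|\le\varepsilon\sum_{p<q}(w_p+w_q)^2\le2\varepsilon k\|w\|^2 .
$$

Hence $\|\Delta\|_F^2\le4\varepsilon^2k^3<k(k-1)/2$. Each discarded pair contributes $2$ to $\|\Delta\|_F^2$, so at least $k(k-1)/4$ pairs per group remain. In total, at least $nk/16\ge n/(512\varepsilon^2)$ samples remain.

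(b) Let $t_j=2\pi j/m$, $x_j=T(\cos t_j,\sin t_j,1)$, and $y_j=0$. Choose $T$ so that $T^2(1-\cos t_1)^2/m>6$.

Suppose $\omega_j=0$. The neuron with $w=(\cos t_j,\sin t_j,-\cos t_1)$, $b=0$, and $\alpha=1$ is active only at $x_j$. Its mean squared error exceeds $6$, while its weighted error is $0$.

Under weight decay with $\gamma=1$, the weighted objective is at most $3$, which violates (1). Under the original penalty, the weighted objective tends to $0$ as $\gamma\to0$. This violates (1) without the factor $1+\|\alpha\|^2/\gamma$. □

## Appendix B: Derivation of Algorithm

### B.1 Proof of Proposition 3

The point $0$ is strictly feasible in (CP), and $\mathcal F$ is compact and convex. The optimality conditions at a solution $c$ therefore read

$$
s=\lambda+tf/\eta .
$$

Here, $\lambda$ is normal to the cube at $c$, $t\ge0$, $f\in\mathcal F$, and $\operatorname{avg}_jc_jf_j=\eta$ if $t>0$.

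Taking the inner product with $c$ gives $m\ge\|\lambda\|_1+tm$. Thus $t\le1$ and $tf\in\mathcal F$.

On $J=\{j:|c_j|<1\}$, we have $\lambda_j=0$ and hence $tf_j/\eta=s_j$. Consequently,

$$
\frac12\ge\mathrm{Fit}(s)\ge\frac{|J|-(m-|J|)}m ,
$$

which gives $|J|\le3m/4$. □

## Appendix C: Error Analysis

### C.1 Proof of Proposition 4

We use the contraction inequality of Maurer (2016). If the functions $\psi_j:\mathbb C\to\mathbb R$ are $L$-Lipschitz and $\zeta_j,\Psi$ are functions on an index set, then

$$
\mathbb E\sup\Big\{\Psi+\sum_js_j\psi_j(\zeta_j)\Big\}\le\mathbb E\sup\Big\{\Psi+\sqrt2L\sum_j(s_j'\operatorname{Re}\zeta_j+s_j''\operatorname{Im}\zeta_j)\Big\}, \tag{6}
$$

where all signs are independent and uniform. To see this for one summand, write the left side as a supremum over two indices. Then use $|\zeta|\le\sqrt2\,\mathbb E|s'\operatorname{Re}\zeta+s''\operatorname{Im}\zeta|$ for the difference of the arguments, move the expectation outside, and drop the absolute value by symmetry. Induction gives (6).

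*Step 1: One message.* Let $t=\sqrt{dR/m}$. For a fixed message $\mu$, define

$$
X_\mu(s)=\sup_{(U_b)}\Big\{\sum_{j\in A(\mu)}s_j\psi\big(D(j)+U_{b(j)}[j]\big)-\frac dt\sum_b\|U_b\|^2\Big\}.
$$

Apply (6) and maximize the resulting concave quadratic. This gives

$$
\mathbb EX_\mu\le\frac{Ct}d\sum_{j\in A(\mu)}\|\xi_j\|^2\le Ct|A(\mu)| .
$$

The variable $X_\mu$ depends on $|A(\mu)|$ signs, and flipping one changes it by at most $2\|\psi\|_\infty$. The bounded differences inequality (McDiarmid, 1989) yields

$$
\mathbb Ee^{t(X_\mu-\mathbb EX_\mu)}\le e^{t^2\|\psi\|_\infty^2|A(\mu)|/2}.
$$

Hence $\mathbb Ee^{tX_\mu}\le e^{C_0t^2|A(\mu)|}$ for an absolute constant $C_0$.

*Step 2: All messages.* Set

$$
G(s)=\sup_\mu\big\{X_\mu(s)-C_0t|A(\mu)|-\ell(\mu)/t\big\}.
$$

By Step 1 and (H1), $\mathbb Ee^{tG}\le\sum_\mu e^{-\ell(\mu)}\le e^{2\delta d}$. Jensen's inequality gives $\mathbb EG\le2\delta d/t$.

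For every $s$, every $f\in\mathcal F_+$, and every outcome of its sketch,

$$
\langle s,F\rangle\le G(s)+C_0t|A(\mu)|+\frac{\ell(\mu)}t+\frac dt\sum_b\|U_b\|^2 .
$$

Average over the sketch with $s$ fixed, and write $\tilde f=\delta^{-1}\mathbb EF$. Conditions (H1)–(H3) give $\langle s,\tilde f\rangle\le G(s)/\delta+C(tm+dR/t)$. The right side does not depend on $f$, so

$$
\mathbb E\sup_{f\in\mathcal F_+}\operatorname{avg}_js_j\tilde f_j\le Ct . \tag{7}
$$

*Step 3: Clipping.* Write $f\in\mathcal F$ as $f^+-f^-$ with $f^\pm\in\mathcal F_+$. We have $|\operatorname{clip}p-\operatorname{clip}q|\le\sqrt{2|p-q|}$. By (H3), replacing $f$ with $\tilde f^+-\tilde f^-$ changes the average in $\mathrm{Fit}(s)$ by at most $C\sqrt{\delta/\eta}$.

Now apply (6) to $\operatorname{clip}$ and use (7). This gives

$$
\mathbb E\,\mathrm{Fit}(s)\le Ct/\eta+C\sqrt{\delta/\eta}.
$$

Since $\delta\le d/m\le t\le C\eta/C_1$, the right side is at most $1/4$ for large $C_1$. □

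### C.2 Proof of Lemma 1

Let $\nu^a$ minimize

$$
\Big\|g-\frac{2^a}d\sum_j\nu_j\xi_j\Big\|^2+\frac{4^a}d|\nu|_1
$$

over $(\mathbb Z+\mathrm i\mathbb Z)^m$. Denote the minimum by $J_a\in[0,\|g\|^2]$, and put $c_a=4^a|\nu^a|_1/d$.

Adding $e\in\{\pm1,\pm\mathrm i\}$ to $\nu^a_j$ cannot decrease the objective. Since $\|\xi_j\|^2\le d$, this gives $\operatorname{Re}\big(\bar e\,(g-P_ag)[j]\big)\le2^a$. Claim 1 follows.

At scale $a-1$, the coefficients $2\nu^a$ represent the same vector at half the penalty. Hence $J_{a-1}\le J_a-c_a/2$. Thus $J_a$ is nondecreasing, and telescoping proves claim 2.

At scale $a-t-1$, the coefficients $2^t\nu^a+\nu^{a-t}$ represent the midpoint of $P_ag$ and $P_{a-t}g$. Their penalty is at most $(c_a+c_{a-t})/4$. By the parallelogram identity,

$$
J_{a-t-1}\le\tfrac12(J_a+J_{a-t})-\tfrac14\|P_ag-P_{a-t}g\|^2 .
$$

Therefore $\|P_ag-P_{a-t}g\|^2\le4(J_a-J_{a-t-1})$. Summing over $a$ proves claim 3. □

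### C.3 Proof of Lemma 2

Fix $j$ and $r\ge0$, and abbreviate $\tau=\tau_{r+1}\le1/32$ and $B=B_r=\tau^{-18}$. Call a type, and its items, *significant* if $\max\{|z_r[j]|,|z_{r+1}[j]|\}>\tau^3$. Put

$$
S_j={\sum}'\mathbf 1\{\text{significant}\},\qquad q_j={\sum}'|(z_r-z_{r+1})[j]|^2 .
$$

*Step 1: Averages over $j$.* By (5), $\operatorname{avg}_jq_j\le8$.

Let $r'$ be the largest integer with $2^{r'+1}\le\tau^3/3$. If $|z_r[j]|>\tau^3$, then (5) shows that $|z[j]|$ or $|(z_r-z_{r'})[j]|$ exceeds $\tau^3/3$. The same holds with $r+1$ in place of $r$. Since $r-r'\le C\log(1/\tau)$, (4) and (5) give

$$
\operatorname{avg}_jS_j\le C\tau^{-6}\log(1/\tau)\le C\tau^{-7}.
$$

*Step 2: The good event.* Let $Z_b$ be the contribution of the insignificant items to $Y_r(b)$. Its mean $\bar Z$ does not depend on $b$. Consider two events.

- (E1) There are fewer than $B/2$ significant items, and they lie in distinct buckets of level $r$.
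- (E2) Every bucket of level $r$ satisfies $|Z_b-\bar Z|\le\tau$.

Counting items and colliding pairs shows that (E1) fails with probability at most $2S_j/B+S_j^2/B$.

The variable $Z_b$ is compound Poisson, with variance at most $q_j/B$ and jumps of modulus at most $2\tau^3$. Hence

$$
\mathbb E|Z_b-\bar Z|^4\le3(q_j/B)^2+4\tau^6q_j/B .
$$

By Markov's inequality and a union bound, (E2) fails with probability at most $3q_j^2/(B\tau^4)+4\tau^2q_j$.

Using $\min\{1,x^2\}\le x$ for $x\ge0$, the probability that either event fails is at most

$$
3\tau^9S_j+2\tau^7q_j+4\tau^2q_j .
$$

Its average over $j$ is at most $C\tau^2$. Let $\mathcal G_j$ be the event that (E1) and (E2) hold at all levels $r\ge0$. Summing over $r$ gives $\operatorname{avg}_j\mathbb P(\mathcal G_j^c)\le C\delta^2$.

*Step 3: Downward induction on $\mathcal G_j$.* Above the levels that occur in $\mu$, all items have $z_r=0$, so $L_r=\emptyset$ works. Assume the claim at level $r+1$. All items of $L_{r+1}$ are significant, because $\tau/2>\tau^3$.

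More than half of the buckets contain no significant item. By (E2), it follows that $|\bar Y_r-\bar Z|\le2\tau$.

If $b$ contains no significant item, then $D_{r+1}$ vanishes inside $b$. Thus $|E_r(b)|\le3\tau<\tau_r$, and $D_r(b)=0$.

Otherwise, $b$ contains exactly one significant item. Whether or not it belongs to $L_{r+1}$, the induction hypothesis gives

$$
\Big|\sum_{b'\subset b}D_{r+1}(b')-z_{r+1}[j]\Big|\le2\tau .
$$

Since $Y_r(b)=(z_r-z_{r+1})[j]+Z_b$, we obtain $|E_r(b)-z_r[j]|\le5\tau\le\tau_r/2$.

Let $L_r$ consist of the significant items whose buckets satisfy $|E_r(b)|>\tau_r$. Both claims follow. □

### C.4 Proof of Proposition 5

*(H1).* There are $4mB_r$ possible symbols of level $r$. The sum of $p_r$ over all symbols is therefore $\delta d$, and each $p_r$ is at most $1/2$. Summing over finite multisets gives

$$
\sum_\mu e^{-\ell(\mu)}=\prod_{\text{symbols}}(1-p_r)^{-1}\le e^{2\delta d}.
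$$

Since $m/d\le2^R$, we have $\log(1/p_r)\le C(R+r)$. By (5),

$$
\mathbb E\,\ell(\mu)\le C\delta d\sum_{r\ge0}4^{-r}(R+r)\le C\delta dR .
$$

*(H2).* The variance formula for Poisson sums and (5) give

$$
\mathbb E\sum_b\|U_b\|^2=\delta\,{\sum}'\|z_{-R}-z_0\|^2\le4\delta(R+1).
$$

*(H3).* Fix $j$ and put $\pi_j=\mathbb P(\mathcal G_j^c)$. Call an item *large* if $|z[j]|>1$. By (4), the number $K$ of large items is Poisson with mean at most $2\delta a_j$.

On $\mathcal G_j$, Lemma 2 and the bound $|z[j]-z_0[j]|\le2$ have two consequences.

- Every bucket with $|D_0(b)|>4$ contains a large item of $L_0$.
- Every item with $|z[j]|>8$ lies in such a bucket.

The first consequence gives $\mathbb E|A(\mu)|\le\sum_j(\pi_j+2\delta a_j)\le C\delta m$.

For the bias, let $T=\sum_{\text{items}}\psi(z[j])$, so that $\mathbb ET=\delta f_j$ by (4). We always have $|F_j-T|\le C(1+K)$. The events $\{K\ge2\}$ and $\mathcal G_j^c\cap\{K\le1\}$ thus contribute at most $C(\delta^2a_j^2+\pi_j)$ to $\mathbb E|F_j-T|$.

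Now suppose that $\mathcal G_j$ holds and $K\le1$. If $j\notin A(\mu)$, the two consequences show that no item has $|z[j]|>8$. Hence $F_j=T=0$.

If $j\in A(\mu)$, then $b(j)$ is the bucket of the unique large item. For this item, $|D(j)-z_0[j]|\le\delta/2$ and $|z_{-R}[j]-z[j]|\le2\delta$. Therefore

$$
|F_j-T|\le C\delta+C\big|U_{b(j)}[j]-(z_{-R}-z_0)[j]\big| .
$$

The last term is the centered contribution of the other items in the bucket. We bound it by the sum of these terms over all large items. By the Mecke formula, the other items seen from a point of a Poisson process form an independent copy of that process. The expectation of the sum is thus

$$
\mathbb EK\cdot\mathbb E|U_b[j]|\le2\delta a_j\sqrt{q_j'/B_0},\qquad q_j'={\sum}'|(z_{-R}-z_0)[j]|^2 .
$$

Collecting terms,

$$
|f_j-\delta^{-1}\mathbb EF_j|\le C\Big(\pi_j/\delta+\delta a_j^2+\delta a_j+a_j\sqrt{q_j'/B_0}\Big).
$$

We know that $\operatorname{avg}_j\pi_j\le C\delta^2$, $\operatorname{avg}_ja_j\le1$, $\operatorname{avg}_jq_j'\le4(R+1)$, and $B_0\ge\delta^{-18}$. Take square roots term by term and average over $j$. The Cauchy–Schwarz inequality bounds each of the four averages by $C\delta^{1/2}$. □

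### C.5 Proof of Theorem 1

Choose $C_2$ large enough that $m_*\ge4d$. Consider round $t$, with $m_t>m_*$ remaining samples.

After whitening, the mean squared length of the vectors is at most $d$. The selected vectors therefore have squared length at most $2d$. After division by $\sqrt2$, they satisfy Assumption 1. By Propositions 3–5 and Markov's inequality, each draw in step 3 succeeds with probability at least $1/2$. The weights remain nonnegative, and $m_{t+1}\le\frac{15}{16}m_t$. This proves termination and the size bound.

For the weights at the start of round $t$, define

$$
K_t(u,v)=\sum_j\omega_j\,\sigma(\langle u,\xi_j\rangle)\,\sigma(\langle v,\xi_j\rangle),\qquad Q_t(u)=K_t(u,u)+K_t(-u,-u).
$$

In whitened coordinates, $g=u+\mathrm iv$ has squared norm $(Q_t(u)+Q_t(v))/m_t$. The constraint in (CP) and homogeneity give

$$
|K_{t+1}(u,v)-K_t(u,v)|\le\varepsilon_t\big(Q_t(u)+Q_t(v)\big),\qquad\varepsilon_t=C\sqrt{\frac{d\log(m_t/d)}{m_t}} .
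$$

In particular, $Q_{t+1}\le(1+4\varepsilon_t)Q_t$.

The sizes $m_t$ decrease geometrically and exceed $m_*$. For large $C_2$, we therefore have

$$
\sum_t\varepsilon_t\le C\sqrt{\frac{d\log(m_*/d)}{m_*}}\le C\varepsilon\sqrt{\frac{1+\log C_2}{C_2}}\le\frac\varepsilon8 .
$$

Thus $Q_t\le2Q$ in every round, and the left side of (2) is at most $\frac\varepsilon4(Q(u)+Q(v))$. Replacing $(u,v)$ by $(\lambda u,v/\lambda)$ leaves that side unchanged. Taking the infimum over $\lambda>0$ proves (2). □

### C.6 Proof of Proposition 6

By (1), both objectives are at most $2\|y\|^2/m$ at $\theta=0$. Both are also at least $\gamma\|\alpha\|^2/m$ everywhere. Hence $1+\|\alpha\|^2/\gamma\le\Gamma$ holds at $\hat\theta$ and at every $\theta$ with $\mathrm{RegLoss}_\gamma(\theta)\le\mathrm{RegLoss}_\gamma(0)$. For such $\theta$,

$$
(1-\varepsilon)\,\mathrm{RegLoss}_\gamma(\hat\theta)\le\mathrm{RegLoss}^\omega_\gamma(\hat\theta)\le\kappa\,\mathrm{RegLoss}^\omega_\gamma(\theta)\le\kappa(1+\varepsilon)\,\mathrm{RegLoss}_\gamma(\theta).
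$$

Taking the infimum over $\theta$ proves the claim. □
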